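# Optimal dimension-free complexity of Newton-type methods for monotone and Minty equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations are needed to find a point $x$ of a closed convex set with $\|F(x)\|\le\varepsilon$, when $F$ has a zero in that set. The mapping $F$ and its Jacobian are Lipschitz continuous, and one evaluation returns both. If the Minty condition holds on the whole space, the best dimension-free bound has order $\varepsilon^{-4/3}$. It is attained by a hybrid Newton-projection algorithm whose separating hyperplane averages two function values taken along a direction of negative curvature. If $F$ is monotone on the whole space, the order is $\varepsilon^{-4/5}$. Both exponents are larger than without constraints. When derivatives up to order $p-1$ are available and the last one is Lipschitz continuous, the exponents are $4/(p+1)$ and $4/(3p-1)$. The lower bounds apply to all randomized methods in sufficiently large dimension. For small $\varepsilon$ they match the upper bounds up to factors depending only on $p$.

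**MSC:** 65H10; 90C33; 90C60

**Keywords:** nonlinear equations; convex constraints; Minty condition; projection method; evaluation complexity

## 1 Introduction

Given a closed convex set $C\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, we consider the system

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Its solution set $S$ is supposed to be nonempty and to satisfy the Minty condition

$$\langle F(y),y-x^*\rangle\ge0\qquad\text{for all }y\in\mathbb R^n,\ x^*\in S. \tag{1.2}$$

Mappings that are monotone or pseudomonotone on $\mathbb R^n$ have this property. We fix an integer $p\ge2$ and a starting point $x^0\in C$, and assume that for known constants $L,M,R>0$,

$$F\text{ is }L\text{-Lipschitz},\qquad D^{p-1}F\text{ is }M\text{-Lipschitz},\qquad \operatorname{dist}(x^0,S)\le R. \tag{1.3}$$

Vectors carry the Euclidean norm and derivatives the induced operator norm. An *evaluation* returns $F,DF,\dots,D^{p-1}F$ at a chosen point of $\mathbb R^n$, so $p=2$ corresponds to Newton-type methods. The set $C$ is known, and only evaluations are counted. An *$\varepsilon$-solution* is a point $x\in C$ with $\|F(x)\|\le\varepsilon$.

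Solodov and Svaiter [1] solved monotone equations by following a regularized Newton step with a projection onto a separating hyperplane. Wang and Wang [2] treated convex constraints and obtained superlinear convergence under an error bound. Zheng [3] replaced monotonicity by the Minty condition and built the hyperplane from two function values. Local results for Levenberg-Marquardt methods are given in [4]. These results are asymptotic. The usual global estimate for projection methods is $O(\varepsilon^{-2})$ evaluations (see, *e.g.*, [5]), and it requires no Jacobian. This leaves two questions: how much can a Newton step gain far from a solution, and what is lost by weakening monotonicity to (1.2)?

More is known for variational inequalities, beginning with Monteiro and Svaiter [6]. Lin and Jordan [7] obtained the bound $O(\varepsilon^{-2/p})$ under the Minty condition. For monotone variational inequalities and inclusions, the optimal exponent was recently shown to be $2/(3p-1)$ [8, 9]. Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are available under the Minty condition [10]. However, (1.1) asks for more than the variational inequality on $C$. For the monotone mapping $F(x)=(x_2,-x_1)$ and $C=\mathbb R\times\{0\}$, every point of $C$ solves the variational inequality, but only the origin solves (1.1).

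We answer both questions. Put

$$K=\frac{LR}{\varepsilon},\qquad Q=\frac{LMR^{p+1}}{\varepsilon^2},\qquad
\alpha=\begin{cases}2/(p+1)&\text{in the Minty case},\\ 2/(3p-1)&\text{in the monotone case}.\end{cases} \tag{1.4}$$

The *Minty case* means (1.2) and (1.3). In the *monotone case*, $F$ is also monotone on $\mathbb R^n$. We prove that if $\varepsilon$ is at most a small multiple of $\min\{LR,MR^p\}$, then the optimal dimension-free number of evaluations is

$$\Theta\big(\min\{K^2,Q^\alpha\}\big),$$

with constants depending only on $p$. Deterministic methods attain this bound, and randomized methods cannot improve it. For Newton-type methods the exponents of $1/\varepsilon$ compare as follows.

| | Known exponent for variational inequalities | Optimal exponent for (1.1) |
|---|---|---|
| Minty case | $1$ [7] | $4/3$ |
| Monotone case | $2/5$ [8, 9] | $4/5$ |

Section 2 presents the algorithms and Section 3 analyzes them. Section 4 gives the upper bounds, including superlinear convergence of restarted versions under an error bound on $C$ alone. Section 5 proves the lower bounds. It also shows that deterministic Newton-type methods need order $\varepsilon^{-4/3}$ evaluations even for quadratic systems, when the assumptions are imposed on a ball about the solution.

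## 2 Preliminaries and algorithms

The letter $c$ denotes positive constants that depend only on $p$ and may change between occurrences. Let $T_x$ be the Taylor polynomial of $F$ of degree $p-1$ at $x$. By (1.3),

$$\|F(y)-T_x(y)\|\le\tfrac M2\|y-x\|^p,\qquad \|F'(y)-T_x'(y)\|\le M\|y-x\|^{p-1}. \tag{2.1}$$

Write $\Pi_C$ for the projection onto $C$. Recall that $\Pi_C$ and $I-\Pi_C$ are monotone and nonexpansive, and that

$$\langle y-\Pi_C(y),x-\Pi_C(y)\rangle\le0\qquad(x\in C,\ y\in\mathbb R^n). \tag{2.2}$$

Both algorithms use the penalty mapping $B$ and the penalized mapping $H$ given by

$$B(y)=L\big(y-\Pi_C(y)\big),\qquad H=F+B.$$

**Lemma 2.1** *Under (1.2) and (1.3), for all $y\in\mathbb R^n$ and $x^*\in S$,*

$$\langle H(y),y-x^*\rangle\ge\frac{\|B(y)\|^2}{L},\qquad \|F(\Pi_C(y))\|\le\|H(y)\|+2\|B(y)\|.$$

*Proof* Write $y-x^*=B(y)/L+(\Pi_C(y)-x^*)$. Then (2.2) gives $\langle B(y),y-x^*\rangle\ge\|B(y)\|^2/L$, and we add (1.2). The second inequality follows from $\|F(\Pi_C(y))-F(y)\|\le\|B(y)\|$ and $F=H-B$. □

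**Algorithm 2.1** (Minty case) Start from $x^0\in C$ with $k=0$.

Step 1. Evaluate $F$ and its derivatives at $x^k$, and stop if $F(x^k)=0$. If $p=2$ and the symmetric part of $F'(x^k)$ has smallest eigenvalue $-\rho_k<0$, let $w^k$ be a corresponding eigenvector of norm $\rho_k/(3M)$. In all other cases put $\rho_k=0$ and $w^k=0$. Find $d^k$ with

$$T_{x^k}(x^k+d^k)+B(x^k+d^k)+\mu_kd^k=0,\qquad \mu_k=\rho_k+3M\|d^k\|^{p-1}. \tag{2.3}$$

Step 2. Put $y^k=x^k+d^k$, $z^k=\Pi_C(y^k)$ and $y^k_\pm=y^k\pm w^k$. Form the affine function

$$h_k(x)=\tfrac12\langle F(y^k_+),x-y^k_+\rangle+\tfrac12\langle F(y^k_-),x-y^k_-\rangle+\langle B(y^k),x-z^k\rangle,$$

and let $g^k$ be its gradient.

Step 3. Put

$$\delta_k=\frac{h_k(x^k)}{\|g^k\|},\qquad x^{k+1}=\Pi_C\Big(x^k-\delta_k\frac{g^k}{\|g^k\|}\Big).$$

Increase $k$ by one and go to Step 1.

**Remark 2.1** The framework is that of [1-3], and the use of two function values in one hyperplane comes from [3]. The regularization depends on the step length as in [6, 7]. For $p=2$, the positive semidefinite matrix required in [3] is here $F'(x^k)+\rho_kI$. A large shift $\rho_k$ can make the Newton step short. The points $y^k_\pm$ compensate by turning the negative curvature into depth of the cut.

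The second algorithm maintains two vectors $z,g$ and a scalar $\eta$. It runs in stages $m=1,2,4,\dots$, with parameters

$$\tau=Rm^{-3/2},\qquad \gamma=\frac1{M\tau^{p-1}},\qquad \mu=\frac1{\gamma m}=MR^{p-1}m^{-(3p-1)/2}. \tag{2.4}$$

**Algorithm 2.2** (Monotone case) Choose a power of two $\bar m\ge1$.

Step 0. Solve $T_{x^0}(x^0+d)+B(x^0+d)+2M\|d\|^{p-1}d=0$. Put $z=x^0+d$, $g=H(z)$, $\eta=0$ and $m=1$.

Step 1. With the parameters (2.4), compute

$$G=g+\mu(z-x^0),\qquad \Psi=\tfrac12\gamma^2\|G\|^2+\gamma\eta.$$

If $\Psi>R^2/m^2$, go to Step 2. Otherwise the stage ends: return $\Pi_C(z)$ if $m=\bar m$, and if not, double $m$ and repeat Step 1.

Step 2. Put $x=z-\gamma G$. Find $d$ such that $y=x+d$ satisfies

$$T_x(y)+B(y)+\mu(y-x^0)+\lambda d=G,\qquad \lambda=\frac2\gamma+2M\|d\|^{p-1}. \tag{2.5}$$

Step 3. Put $\theta=1/(\gamma\lambda)$ and replace $(z,g,\eta)$ by

$$\begin{aligned}
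z^+&=(1-\theta)z+\theta y,\qquad g^+=(1-\theta)g+\theta H(y),\\
\eta^+&=(1-\theta)\eta+\theta(1-\theta)\langle H(y)-g,y-z\rangle.
\end{aligned}$$

Go to Step 1.

**Remark 2.2** The power $(3p-1)/2$ in (2.4) is that of [8, 9], and one could also apply a method for composite inclusions such as [9] to $F+B$. Algorithm 2.2 allows a self-contained proof with no logarithmic loss. The update of $\eta$ is the transportation formula for enlargements of monotone operators [11]. Damping in place of a step size search was used for convex minimization in [12].

We now check that the subproblems are solvable.

**Lemma 2.2** *Assume (1.3). For $x\in\mathbb R^n$, $\nu\ge0$ and $\beta\ge M$, the mapping*

$$\Gamma(d)=T_x(x+d)+B(x+d)+(\nu+\beta\|d\|^{p-1})d$$

*is onto. It is monotone if $F$ is monotone, and also if $p=2$ and the symmetric part of $F'(x)+\nu I$ is positive semidefinite.*

*Proof* The first two terms are $O(\|d\|^{p-1})$ as $\|d\|\to\infty$. Hence, for every $b$, $\langle\Gamma(d)-b,d\rangle>0$ on a large sphere. Brouwer's theorem gives a solution of $\Gamma(d)=b$.

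The mapping $B$ is monotone, and the Jacobian of $\|d\|^{p-1}d$ is symmetric and at least $\|d\|^{p-1}I$. Together with (2.1), this proves both monotonicity assertions. □

Thus every subproblem is a monotone equation, except possibly in Algorithm 2.1 with $p\ge3$. Solving a subproblem requires no further evaluation of $F$, and we assume that it is solved exactly.

**Remark 2.3** In [3], condition (1.2) is stated for $y\in C$, but it is applied at trial points that need not lie in $C$. Some assumption outside $C$ is indispensable for a dimension-free bound. If $C$ is a hyperplane with unit normal $e$, every mapping $F=fe$ with scalar $f$ satisfies the inequality in (1.2) on $C$. For small $\varepsilon$, one can let $f$ equal $2\varepsilon$ outside a ball of radius $R/2$ about an unknown zero. The number of disjoint candidates for this ball tends to infinity with $n$.

## 3 Convergence analysis

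We begin with Algorithm 2.1. Put $t_k=\max\{\|d^k\|,\|w^k\|\}$.

**Lemma 3.1** *Assume (1.2) and (1.3), and let $F(x^k)\ne0$. Then $t_k>0$, $g^k\ne0$, $h_k\le0$ on $S$, and*

$$h_k(x^k)\ge Mt_k^{p+1}+\frac{\|B(y^k)\|^2}L,\qquad \max\{\|g^k\|,\|H(y^k)\|\}\le7Mt_k^p. \tag{3.1}$$

*Proof* We omit the index $k$. Since $x\in C$ and $F(x)\ne0$, (2.3) gives $d\ne0$. The inequality $h\le0$ on $S$ follows from (1.2) and (2.2).

Let $e_\pm=F(y_\pm)-T_x(y_\pm)$. By (2.1), and the parallelogram law when $p=2$,

$$\tfrac12(\|e_+\|+\|e_-\|)\le Mt^p.$$

Either $T_x$ is affine or $w=0$. In both cases,

$$\tfrac12\big(T_x(y_+)+T_x(y_-)\big)=T_x(y),\qquad -\tfrac12\langle T_x(y_+)-T_x(y_-),w\rangle=3M\|w\|^{p+1}.$$

It follows from (2.3) that

$$g=-\mu d+\tfrac12(e_++e_-),\qquad H(y)=-\mu d+F(y)-T_x(y).$$

Since $\mu\le6Mt^{p-1}$, this proves the second inequality in (3.1). Using $x-z=-d+B(y)/L$, we also obtain

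$$\begin{aligned}
h(x)&=-\langle g,d\rangle-\tfrac12\langle F(y_+)-F(y_-),w\rangle+\|B(y)\|^2/L\\
&\ge3M\|d\|^{p+1}+3M\|w\|^{p+1}-Mt^p(\|d\|+\|w\|)+\|B(y)\|^2/L\\
&\ge Mt^{p+1}+\|B(y)\|^2/L.
\end{aligned}$$

Finally, $h$ is positive at $x$ and nonpositive on $S$, so $g\ne0$. □

**Theorem 3.1** *Under (1.2) and (1.3), every completed iteration of Algorithm 2.1 satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\delta_k^2\qquad(x^*\in S), \tag{3.2}$$

$$\|F(z^k)\|\le7M(7\delta_k)^p+2\sqrt{LM}\,(7\delta_k)^{(p+1)/2}. \tag{3.3}$$

*In particular $\sum_k\delta_k^2\le R^2$. Either the algorithm stops at a solution, or $\{x^k\}$ and $\{z^k\}$ converge to the same solution.*

*Proof* Since $h_k(x^*)\le0$, we have $\langle g^k,x^k-x^*\rangle\ge\delta_k\|g^k\|$. Expanding the square in Step 3 and using the nonexpansiveness of $\Pi_C$ gives (3.2).

By (3.1), $t_k\le7\delta_k$ and

$$\|B(y^k)\|^2\le L\delta_k\|g^k\|\le LM(7\delta_k)^{p+1}.$$

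Lemma 2.1 now yields (3.3).

Suppose the algorithm does not stop. Then $\delta_k\to0$, so $F(z^k)\to0$ and $\|z^k-x^k\|\le\|d^k\|\to0$. The bounded sequence $\{x^k\}\subset C$ therefore has a cluster point in $S$. Applying (3.2) to that point proves convergence. □

**Remark 3.1** For $p=2$ these estimates need the assumptions only on a ball. Let $x^*\in S$ with $\|x^0-x^*\|\le R$. Suppose that the Lipschitz conditions, and (1.2) for this $x^*$, hold on the ball of radius $4R$ about $x^*$. Then the symmetric part of $F'(x^*)$ is positive semidefinite.

If $\|x^k-x^*\|\le R$, it follows that $\rho_k\le MR$ and $\|w^k\|\le R/3$. The monotone mapping $T_{x^k}+B+\rho_k(\cdot-x^k)$ has norm at most $\frac32MR^2$ at $x^*$. Comparing its values at $y^k$ and $x^*$ gives

$$3\|d^k\|^2(\|d^k\|-R)\le\tfrac32R^2(\|d^k\|+R),$$

so $\|d^k\|\le2R$. By induction all points used in the proof lie in the ball. Hence (3.3), and (3.2) for this $x^*$, remain valid.

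We turn to Algorithm 2.2. Fix $x^*\in S$ with $\|x^0-x^*\|\le R$.

**Lemma 3.2** *In the monotone case, every triple $(z,g,\eta)$ generated by Algorithm 2.2 satisfies*

$$\langle H(v)-g,v-z\rangle+\eta\ge0\qquad(v\in\mathbb R^n), \tag{3.4}$$

$$\|H(z)-g\|^2\le8L\eta,\qquad \|B(z)\|^2\le L\big(\langle g,z-x^*\rangle+\eta\big). \tag{3.5}$$

*In particular $\eta\ge0$.*

*Proof* Note that $0<\theta\le\frac12$. By induction on Step 3, there are points $y_i$ and nonnegative weights $\pi_i$ of sum one such that

$$z=\sum\pi_iy_i,\qquad g=\sum\pi_iH(y_i),\qquad \langle g,z\rangle+\eta=\sum\pi_i\langle H(y_i),y_i\rangle.$$

Consequently, for every $v$,

$$\langle g,z-v\rangle+\eta=\sum\pi_i\langle H(y_i),y_i-v\rangle. \tag{3.6}$$

Since $H$ is monotone, the right side is at least $\langle H(v),z-v\rangle$. This is (3.4).

Take $v=z-(H(z)-g)/(4L)$ in (3.4) and use that $H$ is $2L$-Lipschitz. This gives the first inequality in (3.5). The second follows from (3.6) with $v=x^*$, Lemma 2.1, and the convexity of $\|B(\cdot)\|^2=L^2\operatorname{dist}^2(\cdot,C)$. □

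**Lemma 3.3** *In the monotone case, each execution of Steps 2 and 3 in stage $m$ decreases $\Psi$ by at least $3R^2/(16m^3)$.*

*Proof* Put

$$\Delta=H(y)-g+\mu(y-z),\qquad s=\langle H(y)-g,y-z\rangle.$$

Then $G^+=G+\theta\Delta$, and $s\ge-\eta$ by (3.4). Since $y-z=d-\gamma G$,

$$\gamma\langle\Delta,G\rangle=\langle\Delta,d\rangle-s-\mu\|d-\gamma G\|^2.$$

Substituting this into the expansion of $\Psi^+$ and using $\gamma\mu=1/m$ gives

$$\Psi^+-\Psi=\tfrac12\|d+\gamma\theta\Delta\|^2-\tfrac12\|d\|^2-\frac\theta m\|d-\gamma G\|^2-\gamma\theta(\eta+\theta s).$$

By (2.5), $\Delta+\lambda d=F(y)-T_x(y)$, whose norm is at most $\lambda\|d\|/4$. As $\gamma\theta=1/\lambda$, we conclude that

$$\Psi-\Psi^+\ge\tfrac14\|d\|^2+\frac\theta m\|d-\gamma G\|^2+\theta(1-\theta)\gamma\eta. \tag{3.7}$$

If $\|d\|>\tau$, the first term exceeds $R^2/(4m^3)$. If $\|d\|\le\tau$, then $\gamma\lambda=2+2(\|d\|/\tau)^{p-1}\le4$, so $\frac14\le\theta\le\frac12$. In this case (3.7) yields

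$$\Psi-\Psi^+\ge\frac{\gamma^2\|G\|^2}{8m}+\frac3{16}\gamma\eta\ge\frac{3\Psi}{16m}.$$

Step 2 is entered only when $\Psi>R^2/m^2$, which proves the claim. □

**Theorem 3.2** *In the monotone case, Algorithm 2.2 stops after at most $c\bar m$ evaluations. Its output $\hat x\in C$ satisfies*

$$\|F(\hat x)\|\le6\bar\mu R+7R\sqrt{L\bar\mu},\qquad \bar\mu=MR^{p-1}\bar m^{-(3p-1)/2}. \tag{3.8}$$

*Proof* Consider the end of stage $m$. From $\Psi\le R^2/m^2$ we get $\|G\|\le\sqrt2\mu R$ and $\eta\le\mu R^2$. Let $b=\|z-x^*\|$. Since $g=G-\mu(z-x^0)$, (3.5) gives

$$0\le\|B(z)\|^2/L\le\mu\big(\tfrac52Rb-b^2+R^2\big).$$

Hence $b\le3R$ and $\|B(z)\|^2\le3L\mu R^2$. It follows that $\|z-x^0\|\le4R$ and $\|g\|\le6\mu R$. Lemma 2.1 and (3.5) now give

$$\|F(\Pi_C(z))\|\le6\mu R+(\sqrt8+2\sqrt3)R\sqrt{L\mu},$$

which implies (3.8).

We next show that $\Psi\le cR^2/m^2$ at the beginning of every stage. In Step 0, put $\lambda_0=2M\|d\|^{p-1}$. Then $\|H(z)+\lambda_0d\|\le\lambda_0\|d\|/4$, and therefore

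$$0\le\langle H(z),z-x^*\rangle\le-\tfrac34\lambda_0\|d\|^2+\tfrac54\lambda_0\|d\|R.$$

Thus $\|d\|\le2R$ and $\|g\|\le cMR^p$, so $\Psi\le cR^2$ for $m=1$.

When $m$ is doubled, $\gamma$ is multiplied by $\kappa=2^{3(p-1)/2}$ and $\mu$ decreases. In terms of the old parameters, the new vector $G$ has norm at most $\sqrt2\mu R+4\mu R\le6\mu R$. The new value of $\Psi$ is therefore at most $(18\kappa^2+\kappa)R^2/m^2$.

Since $\Psi\ge0$, Lemma 3.3 shows that stage $m$ has at most $cm$ iterations. Each iteration uses two evaluations, as does Step 0. Summing over $m=1,2,4,\dots,\bar m$ finishes the proof. □

## 4 Convergence rate

We now express these estimates in terms of the quantities (1.4).

**Theorem 4.1** *In both the Minty case and the monotone case, for every $\varepsilon>0$ a deterministic method finds an $\varepsilon$-solution with at most $c(1+\min\{K^2,Q^\alpha\})$ evaluations.*

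*Proof* We may assume $K>1$, since otherwise $x^0$ is an $\varepsilon$-solution.

The bound $cK^2$ is standard. Put $y^k=x^k-F(x^k)/(2L)$ and perform Step 3 of Algorithm 2.1 with $h_k(x)=\langle F(y^k),x-y^k\rangle$. Then $h_k(x^k)\ge\|F(x^k)\|^2/(4L)$ and $\|F(y^k)\|\le\frac32\|F(x^k)\|$. So (3.2) holds with $\delta_k\ge\|F(x^k)\|/(6L)$, and at most $36K^2$ iterates fail to be $\varepsilon$-solutions. It remains to treat the case $Q^\alpha\le K^2$.

In the Minty case put $r=RQ^{-1/(p+1)}$, so that $LMr^{p+1}=\varepsilon^2$. The inequality $Q^\alpha\le K^2$ means $r\ge\varepsilon/L$, and hence $Mr^p\le\varepsilon$. Run Algorithm 2.1 for $\lceil784Q^\alpha\rceil$ iterations, each of which uses at most three evaluations. If it has not stopped, select $k$ with the smallest $\delta_k$. By Theorem 3.1, $7\delta_k\le r/4$, and so

$$\|F(z^k)\|\le\tfrac7{16}\varepsilon+\tfrac14\varepsilon<\varepsilon.$$

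In the monotone case, let $\bar m\ge1$ be the least power of two that is at least $(100Q)^\alpha$. Then $\bar\mu\le\varepsilon^2/(100LR^2)$, and (3.8) gives $\|F(\hat x)\|\le0.06\varepsilon+0.7\varepsilon$. □

Superlinear convergence is proved in [3] under an error bound on a full neighborhood of a solution. The next result uses an error bound at feasible points only:

$$\sigma\operatorname{dist}(x,S)\le\|F(x)\|\qquad\text{for all }x\in C. \tag{4.1}$$

It also bounds the work done before the superlinear phase begins.

**Theorem 4.2** *In either case, suppose that (4.1) holds with a known $\sigma>0$, and put $Q_\sigma=LMR^{p-1}/\sigma^2$. For $0<\delta\le R/4$, restarting the method of Theorem 4.1 gives $x\in C$ with $\operatorname{dist}(x,S)\le\delta$ after at most*

$$c\big(1+Q_\sigma^\alpha+\log\log(R/\delta)\big)$$

*evaluations.*

*Proof* Define

$$R_0=R,\qquad q_j=LMR_j^{p-1}/\sigma^2,\qquad R_{j+1}=R_j\min\{\tfrac12,\sqrt{q_j}\}.$$

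Round $j$ starts from a point of $C$ within distance $R_j$ of $S$ and applies Theorem 4.1 with $\varepsilon=\sigma R_{j+1}$. By (4.1), its output is within distance $R_{j+1}$ of $S$. The value of $Q$ in this round is $\max\{4q_j,1\}$.

Since $q_{j+1}\le q_j/2$, the rounds with $q_j>\frac14$ cost at most $cQ_\sigma^\alpha$ in total. Each later round costs at most $c$ and satisfies $q_{j+1}=q_j^{(p+1)/2}$ and $R_{j+1}\le R\sqrt{q_j}$. Thus $c(1+\log\log(R/\delta))$ later rounds suffice. □

## 5 Lower bounds

A method may choose its queries and its output as arbitrary measurable functions of the previous answers and a random seed.

Our examples have two blocks of equations. At the points that a method can reach, the second block vanishes only at a distance of order at least $\varepsilon/L$ from $C$. Its zero set meets $C$ only at the hidden solution. This displacement costs only about $\varepsilon^2/L$ in the Minty inequality. The first block, which is the sole source of information about the solution, can therefore be made very weak.

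We hide the first block in a random orthonormal frame, as in [13]. In the monotone case it is a bounded variant of the chain in [8]. The coupling of the two blocks produces the new exponents.

Let $m$ be even, $a=m^{-1/2}$, and let $v_1,\dots,v_m\in\mathbb R^d$ be orthonormal. For $u\in\mathbb R^d$ write $u_i=\langle v_i,u\rangle$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define

$$\omega(u)=1-\psi\big(\|u\|^2/\varrho^2\big),\qquad \ell(u)=\frac2{ma}\sum_{i>m/2}u_i,\qquad \zeta(u)=\omega(u)\,\psi(2\ell(u)).$$

Here $\varrho\ge6$ depends only on $m$ and is so large that $\|\nabla\omega\|\le1/(16m)$. The function $\omega$ equals one for $\|u\|\le3$ and vanishes near every $u$ with $\|u\|\ge\varrho$. Since $\|\nabla\ell\|=\sqrt2$, all derivatives of $\omega$ and $\zeta$ up to order $p$ are bounded by $c$.

In each case we define a scale $\tau$, a point $u^*$, a mapping $P=\sum_{i=1}^mP_iv_i$ and a mapping $A$.

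*Minty case.* Put $\tau=a$ and $u^*=a\sum v_i$. With $\psi_0=1$ and $\psi_i=\psi(u_i/a)$, let

$$P_i(u)=a\psi_{i-1}(1-\psi_i),\qquad A(u)=\frac{u-\zeta(u)u^*}m-\omega(u)P(u).$$

*Monotone case.* Put $\tau=a/(2m)$, $q=1-1/(4m)$ and

$$\varphi(t)=\int_0^t\psi(r/\tau)\big(1-\psi(r/(4a))\big)\,dr.$$

Let

$$P_1=a,\qquad P_i(u)=q\varphi(u_{i-1})\quad(i\ge2),\qquad A(u)=u-\omega(u)P(u).$$

Define $u^*=\sum u_i^*v_i$ by $u_1^*=a$ and $u^*_{i+1}=q\varphi(u_i^*)$.

In both cases put

$$E(u)=\big(u-\zeta(u)u^*,\ 1-\zeta(u)\big)\in\mathbb R^{d+1}.$$

**Lemma 5.1** *The following statements hold in both cases, with a constant $\kappa\ge1$ depending only on $p$.*

(1) *$a/2\le u_i^*\le a$ for all $i$, $\|u^*\|\le1$, $A(u^*)=0$, $E(u^*)=0$, and $\|u-u^*\|\le2\|E(u)\|$.*

(2) *$\|DA\|$, $\|DE\|$ and $\|D^pE\|$ are at most $\kappa$, and $\|D^pA\|\le\kappa\tau^{1-p}$.*

(3) *$\langle A(u)-A(u'),u-u'\rangle\ge\|u-u'\|^2/(8m)$ for all $u$. Here $u'=u^*$ in the Minty case, and $u'$ is arbitrary in the monotone case.*

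*Proof* (1) In the Minty case the bounds on $u_i^*$ are trivial. In the monotone case, $0\le\varphi'\le1$, $0\le\varphi\le2a$, and $t-\tau/2\le\varphi(t)\le t$ on $[0,a]$. By induction, $u_i^*-a/(2m)\le u^*_{i+1}\le u_i^*$, which gives the bounds.

Hence $\|u^*\|\le1$, $\ell(u^*)\ge\frac12$ and $\omega(u^*)=\zeta(u^*)=1$. Thus $A$ and $E$ vanish at $u^*$. Moreover,

$$\|u-u^*\|\le\|u-\zeta(u)u^*\|+1-\zeta(u)\le2\|E(u)\|.$$

(2) Each $P_i$ is bounded by $2a$ and depends only on $u_{i-1}$ and $u_i$. Its partial derivatives of order $j$, $1\le j\le p$, are bounded by $c\tau^{1-j}$. For unit vectors $h^1,\dots,h^j$, and with $h^1_0=0$, we get

$$|D^jP_i(u)[h^1,\dots,h^j]|\le c\tau^{1-j}\big(|h^1_{i-1}|+|h^1_i|\big).$$

Summing squares gives $\|P\|\le2$ and $\|D^jP\|\le c\tau^{1-j}$. Since $\tau\le1$, the assertions follow from the Leibniz rule and the bounds on $\omega$ and $\zeta$.

(3) In the monotone case $P$ is $q$-Lipschitz. Therefore $\omega P$ has Lipschitz constant at most $q+2/(16m)=1-1/(8m)$, and the assertion follows.

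In the Minty case, $\psi_i<1$ implies $u_i<a/2$. Also $\psi_{i-1}(1-\psi_i)\ge\max\{0,\psi_{i-1}-\psi_i\}$. Telescoping up to an index that minimizes $\psi_i$, we obtain

$$-\langle P(u),u-u^*\rangle\ge\frac{a^2}2\sum_{i=1}^m\psi_{i-1}(1-\psi_i)\ge\frac{1-\min_i\psi_i}{2m}.$$

With $b=\|u-u^*\|$, it follows that

$$m\langle A(u),u-u^*\rangle\ge b^2-(1-\zeta(u))b+\tfrac12\omega(u)\big(1-\min_i\psi_i\big).$$

If $\zeta(u)=1$ or $b\ge2$, the right side is at least $b^2/2$. Otherwise $\omega(u)=1$ and $\ell(u)<\frac14$, so some $\psi_i$ vanishes. The right side is then at least $b^2-b+\frac12\ge b^2/2$. □

**Theorem 5.1** *There is $c_0>0$, depending only on $p$, with the following property in both the Minty case and the monotone case. Let $L,M,R,\sigma>0$ and an integer $N\ge0$ satisfy*

$$\sigma\le c_0MR^{p-1},\qquad N+1\le c_0\min\Big\{\frac{L^2}{\sigma^2},\Big(\frac{LMR^{p-1}}{\sigma^2}\Big)^\alpha\Big\}. \tag{5.1}$$

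*Then there are a dimension $n$ and a subspace $C\subset\mathbb R^n$ such that, for every randomized method with $x^0=0$ and at most $N$ evaluations, some mapping $F$ of the given case has these properties:*

(1) *$F$ has exactly one zero $x^*$, this zero lies in $C$, and (4.1) holds;*

(2) *with probability at least $3/4$, the output $\hat x\in C$ satisfies $\|F(\hat x)\|\ge2\sigma R$ and $\|\hat x-x^*\|>R/4$.*

*Proof* Replacing $F$ by $R^{-1}F(R\,\cdot)$ and $M$ by $MR^{p-1}$, we may assume $R=1$. Take $m=2N+2$, and choose $d$ with $d-m\ge256m^2\varrho^2/\tau^2$. For $x=(u,s)\in\mathbb R^d\times\mathbb R^{d+1}$ define

$$F(u,s)=\Big(\lambda A(u),\ \frac L2s+2\sigma E(u)\Big),\qquad \lambda=\frac{64\kappa^2m\sigma^2}L,\qquad C=\{s=0\}. \tag{5.2}$$

By Lemma 5.1(1), $x^*=(u^*,0)$ is a zero of norm at most one, and $\|F(x)\|\ge\sigma\|x-x^*\|$ on $C$.

We first verify the assumptions on $F$. Let $x'=(u',s')$, with $x'=x^*$ in the Minty case. Put $b=\|u-u'\|$ and $t=\|s-s'\|$. By Lemma 5.1,

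$$\langle F(x)-F(x'),x-x'\rangle\ge\frac\lambda{8m}b^2+\frac L2t^2-2\kappa\sigma bt\ge\frac{4\kappa^2\sigma^2}Lb^2+\frac L4t^2.$$

Thus the zero is unique, (1.2) holds, and $F$ is monotone in the monotone case.

In both cases $m\tau^{1-p}\le2^{p-1}m^{1/\alpha}$. Using (5.1), we obtain

$$\|DF\|\le\kappa\lambda+\tfrac L2+2\kappa\sigma\le\big(128\kappa^3c_0+\tfrac12+2\kappa\sqrt{c_0}\big)L,$$

$$\|D^pF\|\le\kappa\lambda\tau^{1-p}+2\kappa\sigma\le\big(2^{p+5}\kappa^3(2c_0)^{1/\alpha}+2\kappa c_0\big)M.$$

Hence (1.3) holds if $c_0$ is small enough.

We now bound the information obtained by the method. For $1\le k\le N+1$, define $F^{[k]}$ by replacing $\zeta$ and $P_{k+1},\dots,P_m$ by zero in the definition of $F$. This mapping depends on the frame only through $v_1,\dots,v_k$. Suppose that

$$\|u\|\ge\varrho\qquad\text{or}\qquad|u_i|<\tau/8\ \text{ for all }i\ge k. \tag{5.3}$$

In the first alternative, $\omega$ vanishes near $u$. In the second, $\ell(u)<\frac18$ because $k\le m/2$, and $P_{k+1},\dots,P_m$ vanish near $u$. In either alternative, $\zeta$ vanishes near $u$ and $F=F^{[k]}$ near $(u,s)$, for every $s$.

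Choose the frame uniformly at random and fix the seed of the method. We may assume that the method makes exactly $N$ queries, and we regard its output as point number $N+1$. Consider the auxiliary run in which query $k$ is answered using $F^{[k]}$. Its $k$th point $(u^k,s^k)$ depends only on $v_1,\dots,v_{k-1}$.

Conditionally on these vectors, each $v_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $\langle v_i,u^k\rangle^2$ is therefore at most $\|u^k\|^2/(d-m)$. By Markov's inequality and a union bound, the probability that some $u^k$ violates (5.3) is at most

$$\frac{64m^2\varrho^2}{\tau^2(d-m)}\le\frac14.$$

Outside this event, induction on $k$ shows that the true run coincides with the auxiliary run. The output $\hat x=(\hat u,0)$ then has $\zeta(\hat u)=0$, so the last component of $F(\hat x)$ equals $2\sigma$. Moreover, either $\|\hat u\|\ge6$, or $|\hat u_i-u_i^*|\ge3a/8$ for all $i>m/2$. Both alternatives give $\|\hat x-x^*\|>\frac14$. Averaging over the seed yields a fixed frame for which (2) holds. □

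Combining the upper and lower bounds gives the main result.

**Corollary 5.1** *In either case, let $N(\varepsilon)$ be the least $N$ with the following property: for every dimension, every $C$ and every $x^0\in C$, some randomized method with at most $N$ evaluations finds an $\varepsilon$-solution with probability at least $1/2$ for each $F$ of that case. There are $c_1,c_2,c_3>0$, depending only on $p$, such that*

$$c_1\min\{K^2,Q^\alpha\}\le N(\varepsilon)\le c_2\min\{K^2,Q^\alpha\}\qquad\text{whenever }\varepsilon\le c_3\min\{LR,MR^p\}.$$

*For fixed $L,M,R$ and $\varepsilon\to0$, the order is $\varepsilon^{-4/(p+1)}$ in the Minty case and $\varepsilon^{-4/(3p-1)}$ in the monotone case.*

*Proof* Theorem 5.1 with $\sigma=\varepsilon/R$ gives $N(\varepsilon)+1>c_0\min\{K^2,Q^\alpha\}$. Theorem 4.1 gives the upper bound. Since $K^2$ and $Q$ are at least $c_3^{-2}$, the additive constants are absorbed when $c_3$ is small. □

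**Remark 5.1** The restriction on $\varepsilon$ is necessary up to its constant. If $\varepsilon\ge LR$, then $x^0$ is an $\varepsilon$-solution. If $\varepsilon\ge MR^p$, one evaluation suffices: minimize $\|T_{x^0}\|$ over the points of $C$ within distance $R$ of $x^0$, and use (2.1). Yet at $\varepsilon=c_3MR^p$ the complexity is already unbounded as $L\to\infty$. Thus no dimension-free bound in terms of $M$, $R$ and $\varepsilon$ alone exists for (1.1). For $C=\mathbb R^n$ such a bound does exist, since $B=0$ and the second term in (3.3) can be dropped.

Theorem 5.1 also shows that the term $Q_\sigma^\alpha$ in Theorem 4.2 is optimal when $\sigma/c_0\le MR^{p-1}\le L$.

**Remark 5.2** The residual estimate in Theorem 5.1 uses only the last component of (5.2). It remains valid for every closed convex set $C$ that contains $\{(u,0):\|u\|\le R\}$ and lies in $\{s_{d+1}\ge0\}$. The lower bound in Corollary 5.1 therefore holds already for a hyperplane, a half-space, a box, or a translated nonnegative orthant.

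Finally, we show that additional smoothness does not help deterministic Newton-type methods in the setting of Remark 3.1.

**Theorem 5.2** *Let $p=2$, $16\varepsilon\le MR^2$, $10MR\le L$ and $(2N+2)^{3/2}\le Q/5000$. Let $n=3N+4$, $C=\{x:x_n=0\}$ and $x^0=0$. For every deterministic method with at most $N$ evaluations, there is a quadratic polynomial mapping $F$ with a zero $x^*\in C$, $\|x^*\|=R$, such that:*

(1) *the Lipschitz conditions in (1.3), and (1.2) for $x^*$, hold on the ball of radius $4R$ about $x^*$;*

(2) *the output $\hat x\in C$ satisfies $\|F(\hat x)\|\ge2\varepsilon$.*

*Proof* By scaling, assume $R=1$. Keep the notation $m=2N+2$, $a=m^{-1/2}$, $u_i=\langle v_i,u\rangle$, with $d=n-1$ and $u^*=a\sum v_i$. Define

$$W(u)=\sum_{i=1}^{m-1}\frac{m-i}{2m}(u_i+u_{i+1})(u_{i+1}v_i-u_iv_{i+1}),\qquad A(u)=\frac amu-a^2v_1+W(u).$$

The mapping $W$ is a weighted form of the energy-conserving difference operator in [14]. Each of its summands is orthogonal to $u$, so $\langle W(u),u\rangle=0$. Summation by parts gives

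$$\langle W(u),u^*\rangle=a\sum_{i=1}^{m-1}\frac{m-i}{2m}(u_{i+1}^2-u_i^2)=\frac a{2m}\sum_{i=1}^mu_i^2-\frac a2u_1^2.$$

Using $\sum u_i^2\le\|u\|^2$ and completing squares, we find

$$\langle A(u),u-u^*\rangle\ge\frac a{2m}\|u-u^*\|^2+\frac a2(u_1-a)^2. \tag{5.4}$$

Direct substitution gives $A(u^*)=0$. Also $W(u)=\mathcal W(u,u)$ for a bilinear mapping $\mathcal W$ of norm at most two, so $\|D^2A\|\le4$.

For $(u,s)\in\mathbb R^d\times\mathbb R$ put

$$F(u,s)=\Big(\frac M8A(u),\ \frac L2s+2\varepsilon\Big(1-2\sum_{i>m/2}u_i^2\Big)\Big),\qquad x^*=(u^*,0).$$

Then $F(x^*)=0$ and $\|D^2F\|\le M/2+8\varepsilon\le M$. On the ball of radius four about $x^*$, we have $\|DF\|\le L/2+5M\le L$. On the same ball, with $b=\|u-u^*\|$,

$$\Big|1-2\sum_{i>m/2}u_i^2\Big|\le2b\|u+u^*\|\le12b.$$

Together with (5.4), this yields

$$\langle F(x),x-x^*\rangle\ge\frac M{16m^{3/2}}b^2+\frac L2s^2-24\varepsilon b|s|\ge0,$$

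because $m^{3/2}\le Q/4608$. This proves (1).

For (2) we use a resisting oracle [15]. When the method presents its $k$th point $(u^k,s^k)$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to $u^1,\dots,u^k$. After the output, counted as point $N+1$, complete the frame with vectors orthogonal to all the $u^k$. This is possible since $d=m+N+1$.

Then $\langle v_i,u^k\rangle=0$ for $i\ge k$. The summands of $W$ with $i\ge k$, and the sum $\sum_{i>m/2}u_i^2$, vanish at $u^k$ together with their first derivatives. Hence the $k$th answer depends only on $v_1,\dots,v_k$, and the construction is consistent. At the output, the last component of $F$ equals $2\varepsilon$. □

**Remark 5.3** For mappings that are pseudomonotone on $\mathbb R^n$, Corollary 5.1 places the optimal exponent between $4/(3p-1)$ and $4/(p+1)$. We have not determined its exact value. We also make no claim about the arithmetic cost of the subproblems, which may be nonmonotone in Algorithm 2.1 when $p\ge3$.
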